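\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}

\title{Polynomial simplex tests and the exact separation rate for concavity of nonparametric multiple regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest $L_2$ departure from concavity that can be detected in nonparametric regression on $\R^d$ has been known only for $d=1$, and there only up to logarithmic factors. We determine it up to a constant for every $d$ and every H\"older smoothness $s$. The rate is $n^{-2s/(4s+d)}$ if $s\le1$, and $(\log n/n)^{\bar s/(2\bar s+d)}(\log n)^{-2}$ with $\bar s=\max\{s,2\}$ if $s>1$. The design density may be unknown, and the errors need only a bounded conditional variance. The optimal test estimates a sum of squares of polynomials in Jensen gaps. The main technical result shows that a polynomial of degree $O(L)$ recognizes concavity with $L^2$ times the accuracy of a pilot estimator, in every dimension.
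\end{abstract}

\section{Introduction}

This paper asks how far from concave a multiple regression function must be before any test can detect it. Concavity restrictions are common in economics and permit estimation without tuning parameters, and several procedures for checking them are in use. With more than one covariate there has been no benchmark for their power.

We observe $n$ independent copies of $(V,Y)$, where
\begin{equation}\label{model}
Y=f(V)+\varepsilon,\qquad \E[\varepsilon\mid V]=0,\qquad V\in\Omega:=(0,1)^d,
\end{equation}
and $f$ lies in a H\"older ball $\cS_s$ of smoothness $s>0$. Let $\Phi(f)$ be the $L_2(\Omega)$ distance from $f$ to the cone of concave functions, and consider
\begin{equation}\label{hyp}
H_0:\ f\text{ is concave}\qquad\text{against}\qquad H_1:\ \Phi(f)\ge\rho .
\end{equation}
Fix $\alpha\in(0,1)$. The \emph{minimax separation rate} $\mathcal R_n^*$ is the infimum of all $\rho$ for which some, possibly randomized, test has worst-case error probabilities with sum at most $\alpha$.

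\subsection{Local simplex statistics and separation}

Concavity says that Jensen's inequality holds on every simplex. The local simplex statistic of Abrevaya and Jiang \cite{AJ} averages the observed Jensen gaps, or their signs, near a query point. Song, Chen and Kato \cite{SCK} make it computable for $d\ge2$ by stratified sampling. In their Appendix E.4 they note that $\mathcal R_n^*$ is unknown for $d\ge2$. They conjecture the order $n^{-s/(2s+d)}$, up to logarithms, for $s\ge2$, and leave $s<2$ open. They also ask how their power condition, which requires a positive local mean gap, is related to $L_2$ separation.

No amount of $L_2$ separation implies that condition. Take a uniform design and kernel, symmetric errors independent of $V$, and the saddle $f(x)=x_1x_2$. Around a query point $v$, the function $f$ differs from $(x_1-v_1)(x_2-v_2)$ by an affine function, which has no Jensen gap. Reflect the first coordinate about $v_1$ and negate the errors. This preserves the law of the local sample and negates every gap. The statistic is therefore centered at every $v$ whose window lies in $\Omega$. Whenever the bootstrap theorem of \cite{SCK} applies, the power at this $f$ tends to the nominal level. An optimal test must keep gaps of opposite signs from cancelling.

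\subsection{Our contributions}

\noindent\underline{\bf Statistical contributions.} We prove that $\mathcal R_n^*\asymp\rho_n$ for all $d\ge1$ and $s>0$, where
\begin{equation}\label{rate}
\rho_n:=\begin{cases}
n^{-2s/(4s+d)},&0<s\le1,\\[2pt]
(\log n/n)^{2/(4+d)}\,(\log n)^{-2},&1<s\le2,\\[2pt]
(\log n/n)^{s/(2s+d)}\,(\log n)^{-2},&s\ge2.
\end{cases}
\end{equation}
This proves the conjecture of \cite{SCK}, settles the range $s<2$, and identifies the logarithmic factor. For $s>1$, testing is faster by a power of $\log n$ than estimating $f$ under $H_0$. For $1<s\le2$, the rate does not depend on $s$. The errors may be heteroscedastic, asymmetric and heavy tailed at the same time.\medskip

\noindent\underline{\bf Technical contributions.} The main work is the upper bound. Suppose a pilot estimator locates $f$ within a band of width $t$. A Chebyshev polynomial of degree $L$ in one Jensen gap then detects a violation of size $t/L^2$, and degrees $L\asymp\log n$ can be estimated. The difficulty is to choose the simplices. For $d\ge2$ they must follow the regions on which $f$ is nearly affine. These regions have unknown orientation and eccentricity, and the pilot does not resolve them below the height $t$. Summing over all shapes compatible with the pilot loses an unbounded factor.

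We instead carry out the search for the right shape \emph{inside the polynomial}. Each branch of a decision tree receives a polynomial weight, and under $H_0$ these weights sum to at most one. A repair lemma shows that a function with few violated simplices of the right shape is close to a concave function. Applying it repeatedly gives Theorem \ref{thm:poly}, a deterministic result that may be of separate interest.

\subsection{Related work}

The closest result is due to Juditsky and Nemirovski \cite{JN}. For smooth signals in the univariate white noise model, they show that testing convexity is as hard as estimation, up to logarithmic factors. Our lower bound for $s>1$ uses their moment matching priors. For $s\le1$ the lower bound is that of signal detection \cite{IS}, and the test estimates $f$ under $H_0$ and examines the residual, as in \cite{GP}. Logarithmic gaps also remain in the results on the orthant in \cite{BCG}, on tolerant testing in $\ell_1$ in \cite{KMWB}, and on composite nulls in quantile instrumental variable models in \cite{QIV}. Univariate tests of concavity in supremum-type distances are studied in \cite{DS,BHL}. The projection test of Fang and Seo \cite{FS} covers $d\ge2$, and its power guarantee is at the rate of an unconstrained estimator.

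Unbiased estimation of polynomials of degree $\log n$ comes from the work on nonsmooth functionals \cite{LNS,CL,HJM}. Writing the outcome probabilities of a query algorithm as squares of polynomials is borrowed from quantum query complexity \cite{BBCMW}. Our sections are slices of Macbeath regions, and Lemma \ref{lem:geo} adapts the cap covering arguments of \cite{ELR,BL}. The repair lemma is a robust, local form of the sandwich theorem for convex functions \cite{BMN}. It uses floating bodies \cite{BL} and $\epsilon$-nets \cite{HW}. The pilot estimators follow the multiscale bands of \cite{D} and the median-of-means tournaments of \cite{LM}.

\subsection{Organization of the paper}

Section \ref{sec:poly} constructs the test polynomial and states its properties. Section \ref{sec:stat} defines the test and establishes \eqref{rate}. The geometric lemmas and the remaining proofs are in the Appendix.

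\subsection{Notation}

We replace $Y$ by $-Y$. Thus \emph{from now on $H_0$ says that $f$ is convex}, and $\Phi$ is the distance to the convex functions. We write $|A|$ for Lebesgue measure, $\|\cdot\|_q$ for the norm of $L_q(\Omega)$, and $a_+=\max\{a,0\}$. Throughout, $p:=d+1$. The constant $C$ may change at each appearance. In Section \ref{sec:poly} and Appendices \ref{app:geo} and \ref{app:poly} it depends only on $d$, unless stated otherwise. The \emph{coefficient norm} of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

For $x\in\Omega$ let $\Delta_vg(x):=g(x+v)+g(x-v)-2g(x)$, with the value $+\infty$ unless both $x\pm v\in\Omega$. The \emph{section} of a convex $g$ at $x$ of height $\tau>0$ is
\[
S_g(x,\tau):=\{v:\Delta_vg(x)\le\tau\}.
\]
It is a bounded, symmetric, convex neighborhood of $0$, and $S_g(x,k\tau)\subset kS_g(x,\tau)$ for $k\ge1$. If $y=(y_0,\dots,y_d)$ is a tuple of affinely independent points of $\Omega$ and $x=\sum_j\lambda_jy_j$ is a convex combination of them, the \emph{Jensen gap} is $G_yF(x):=\sum_j\lambda_jF(y_j)-F(x)$.

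\section{Polynomial simplex statistics}\label{sec:poly}

This section involves no data. Fix a large integer $L$, a bounded convex function $g_0$ on $\Omega$, and a measurable $\omega:\Omega\to(0,\infty)$ with $\delta:=\|\omega\|_{p+1}<\infty$. Consider the band
\[
\cB:=\{F\text{ measurable}:\ |F-g_0|\le L^2\omega\},\qquad U:=\frac{F-g_0}{L^2\omega}.
\]
Later $g_0$ will be the pilot estimator and $L^2\omega$ its accuracy. We construct a polynomial in finitely many values of $U$ that checks convexity with accuracy $\omega$. It depends on a random \emph{seed} $\zeta$, which consists of a uniform point $x\in\Omega$ and of independent uniform variables used to draw the points below. Let $\tau_i:=2^i\delta$, let $I$ be the least integer with $\tau_I\ge4\|g_0\|_\infty+2^L\delta$, and put
\[
N:=640d,\qquad \epsilon_i:=\frac1{10N^di^2},\qquad \eta_i:=2^{-(p+1)i}.
\]

\subsection{Searching for a section}

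A \emph{query} $v$ at level $i\ge1$ asks whether $v$ lies in the section at $x$ of height about $\tau_i$. Its answers ``in'' and ``out'' carry weights $A_{\rm in}^2$ and $A_{\rm out}^2$. If $x+v$ or $x-v$ is outside $\Omega$, we set $(A_{\rm in},A_{\rm out})=(0,1)$. Otherwise we put
\[
\bar\omega:=2\omega(x)+\omega(x+v)+\omega(x-v),\qquad \vartheta:=2\tau_i+2i^8\bar\omega,
\]
and use the following lemma, proved in Appendix \ref{app:query}.

\begin{lemma}\label{lem:query}
There are polynomials $A_{\rm in},A_{\rm out}$ in $U(x),U(x\pm v)$ such that, for every $F\in\cB$ with $z:=\Delta_vF(x)\ge-\vartheta$,
\[
1-\epsilon_i\le A_{\rm in}^2+A_{\rm out}^2\le1,\qquad
A_{\rm in}^2\ge1-\epsilon_i\ \text{ if }z\le\vartheta,\qquad
A_{\rm out}^2\ge1-\epsilon_i\ \text{ if }z\ge3\vartheta .
\]
They have degree at most $CL/i^2$ and coefficient norm at most $e^{CL/i^2}$. If $i\ge L^{1/4}$, the pair is one of the constants $(1,0)$ and $(0,1)$, so that the answer is forced.
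\end{lemma}

The search starts from the box $P_I:=\{v:x\pm v\in[0,1]^d\}$. Given a parallelepiped $P_{i+1}$ centered at $0$, it obtains $P_i$ as follows.
\begin{enumerate}
\item Divide $P_{i+1}$ into $N^d$ translates of $P_{i+1}/N$. Draw a uniform point from each, and query it at level $i$.
\item Let $D_i$ be the convex hull of $P_{i+1}/(80d)$ and of the points $\pm v$ for which $v$ was answered ``in''.
\item Let the columns of $\mathsf B$ be $d$ vertices of $D_i$ that maximize $|\det\mathsf B|$, and put $P_i:=4\mathsf B[-1,1]^d$. By Cramer's rule, $4D_i\subset P_i\subset4dD_i$.
\end{enumerate}
A \emph{branch} $a$ of level $i$ is a choice of answers at levels $I-1,\dots,i$, with the forced answers at levels $\ge L^{1/4}$. The seed and the branch determine $P_i$. Let $A_a$ be the product of the polynomials of the chosen answers. We call $A_a^2$ the \emph{weight} of the branch.

\subsection{The test polynomial}

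Let $b=b(d)$ be the exponent in Lemma \ref{lem:repair}. At the end of a branch $a$ of level $i$, draw $y_0,\dots,y_d$ independently and uniformly from $x+\eta_i^{-b}P_i$. If the gap $G_y$ at $x$ is defined, put $\tilde\omega:=\omega(x)+\sum_j\lambda_j\omega(y_j)$. If in addition $G_yg_0(x)\le L^2\tilde\omega$, put
\[
\psi_a:=T_L\Big(1-\frac{G_yF(x)+\tilde\omega}{2L^2\tilde\omega}\Big),
\]
where $T_L$ is the Chebyshev polynomial. In all other cases put $\psi_a:=0$. Define
\begin{equation}\label{Gamma}
\Gamma_\zeta(F):=\sum_{1\le i\le L^{1/5}}2^{-i}\sum_{a\text{ of level }i}A_a^2\,\psi_a^2 .
\end{equation}
Let $\cY_\zeta$ consist of $x$ and of those points $x\pm v$ and $y_j$ in $\Omega$ that occur in some branch at a level below $L^{1/4}$.

\subsection{A polynomial characterization of convexity}

\begin{theorem}\label{thm:poly}
The following hold for all $L\ge L_0(d)$.
\begin{enumerate}
\item[(a)] If $F\in\cB$ and $|F-f|\le\omega$ for some convex $f$, then $\Gamma_\zeta(F)\le1$ for every $\zeta$.
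\item[(b)] If $F\in\cB$ and $\E_\zeta\min\{\Gamma_\zeta(F),e^{\sqrt L}\}\le13$, then $\|F-g\|_p\le C\delta$ for some convex $g$.
\item[(c)] $\Gamma_\zeta$ is a sum of at most $e^{\sqrt L}$ squares of polynomials in $\{U(y):y\in\cY_\zeta\}$. Each polynomial has degree at most $C_1L$ and coefficient norm at most $e^{C_1L}$, where $C_1=C_1(d)$.
\item[(d)] $\cY_\zeta$ has at most $e^{\sqrt L}$ points. It meets a given ball of radius $r\le1$ with probability at most $Ce^{\sqrt L}\sqrt r$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:polyproof}. For (b), we start from $g_0$ and repeatedly replace a convex approximation of accuracy about $\tau_i$ by one of accuracy about $\tau_{i/2}$. The search finds the sections of the current approximation, and the factors $\psi_a$ show that few simplices of that shape are violated.
\end{proof}

\section{Polynomial simplex tests: statistical guarantees}\label{sec:stat}

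\subsection{Assumptions}

The worst case in the definition of $\mathcal R_n^*$ is taken over all models \eqref{model} that satisfy the following conditions, with known $C_0\ge1$ and $\sigma,M,s>0$.\medskip

\noindent(C1). $V$ has a density $p_V$ with $C_0^{-1}\le p_V\le C_0$ on $\Omega$.\smallskip

\noindent(C2). $\E[\varepsilon^2\mid V]\le\sigma^2$ almost surely.\smallskip

\noindent(C3). $f\in\cS_s$. That is, the partial derivatives of $f$ of orders $0,\dots,k:=\lceil s\rceil-1$ are bounded by $M$, and those of order $k$ are H\"older continuous with exponent $s-k$ and constant $M$.\medskip

From here on, constants may depend on $d,s,M,\sigma,C_0,\alpha$. The sample size is taken large enough, and all limits are uniform over the model.

\subsection{The test}

Let $s>1$ and $\bar s:=\max\{s,2\}$. Put
\[
h:=(\log n/n)^{1/(2\bar s+d)},\qquad t_n:=h^{\bar s},\qquad L:=\lfloor c\log n\rfloor,\qquad J:=\lceil2\log_2L\rceil,
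\]
so that $nh^dt_n^2=\log n$ and $t_n/L^2\asymp\rho_n$. The small constant $c$ is chosen in Lemma \ref{lem:est}. The constants introduced before that lemma do not depend on it.

We draw six independent Poisson subsamples, each of mean size $n/12$. The data suffice for this with probability tending to one. The first two are each split at random into $B:=\lceil C\log n\rceil$ independent Poisson \emph{blocks} of equal mean size. We partition $\Omega$ into dyadic \emph{cells} $R$ whose side is within a factor two of $hL^{-(d+2)(d+3)-3}$.

\begin{lemma}[Pilot]\label{lem:pilot}
There is a rule, based on the first subsample, that either rejects $H_0$ or returns the following.
\begin{itemize}
\item A convex $\hat g\in\cS_s$, and a function $t(\cdot)\ge t_n$ with finitely many values and $\|t\|_{d+3}\le Ct_n$.
\item For each \emph{active} cell, meaning $t_R:=\min_Rt\le L^{2d+4}t_n$, windows $\Omega\supset W_0\supset\dots\supset W_J=R$ of diameter at most $\sqrt h$, with $n|W_j|t_R^2\ge C^{-j-1}\log n$.
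\end{itemize}
With probability tending to one, the residual $u:=f-\hat g$ satisfies the following.
\begin{enumerate}
\item[(i)] If the rule does not reject, then $\|\nabla u\|_\infty\le C(\log n/n)^{(s-1)/(2s+d)}$.
\item[(ii)] If $f$ is convex, the rule does not reject, and $|u|\le Ct(\cdot)$. Further, for each active cell, $|u|\le Ct_R$ on $W_0$, and the oscillation of $u$ on $W_j$ is at most $C2^{-j}t_R$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:pilot}. We condition on the first subsample, and assume that (i) and (ii) hold and that the rule has not rejected. Write $u_W:=\E[u(V)\mid V\in W]$. For a large constant $C_2$, define on each active cell
\[
\omega:=\frac{C_2t_R}{L^2},\qquad F:=\hat g+u_R,\qquad
\beta_0:=\frac{u_{W_0}}{C_2t_R},\qquad \beta_j:=\frac{u_{W_j}-u_{W_{j-1}}}{C_2t_R}\quad(1\le j\le J).
\]
On the other cells put $\omega:=C_2t(\cdot)$, $F:=\hat g$ and $\beta_j:=0$. We apply Section \ref{sec:poly} with $g_0=\hat g$, so that $U=\sum_j\beta_j$. The integral of $t^{d+2}$ over the inactive cells is at most $\|t\|_{d+3}^{d+3}/(L^{2d+4}t_n)\le C(t_n/L^2)^{d+2}$. Hence $\delta\le Ct_n/L^2$. By (ii), if $C_2$ is large, then
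\begin{equation}\label{null}
\text{under }H_0:\qquad |\beta_j|\le2^{-j-2}\ \text{ for all }j,\qquad |F-f|\le\omega .
\end{equation}

In a block or subsample, we estimate $u_W$ by the average $\hat u_W$ of $Y-\hat g(V)$ over the observations in $W$. Expected counts are at least a power of $n$, so with probability tending to one no window is empty. In the analysis we may therefore give each empty window one fictitious independent observation, drawn conditionally on $V\in W$. Then $\hat u_W$ is exactly unbiased, and estimators from disjoint windows are independent. In a block, $\Var\hat u_W\le CB/(n|W|)$. Thus each block of the second subsample gives unbiased estimators $\hat\beta_j$ with standard deviation at most $C_3^{j+1}$, for some $C_3\ge1$.

\begin{lemma}[Polynomial statistic]\label{lem:est}
If $c$ is small enough, there is a statistic $\hat\Gamma$, based on the second subsample, with the following properties whenever $\|\beta_j\|_\infty\le5C_3^{j+1}$ for all $j$. Its variance tends to zero. Under \eqref{null}, $\E\hat\Gamma\le4$. If $\E\hat\Gamma\le6$, then $\Phi(F)\le C\rho_n$.
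\end{lemma}

\begin{lemma}[Quadratic statistic]\label{lem:quad}
There is a statistic $\hat Q$, based on the last four subsamples, whose mean $Q$ satisfies
\[
C^{-1}\|f-F\|_2^2-C\rho_n^2\le Q\le C\|f-F\|_2^2,\qquad \Var\hat Q\le C(Q\rho_n^2+\rho_n^4).
\]
\end{lemma}

These statistics are constructed in Appendices \ref{app:est} and \ref{app:quad}. For a large constant $K$, the test rejects $H_0$ if any of the following occurs:
\begin{enumerate}
\item[(T1)] the pilot rule rejects;
\item[(T2)] for some cell and some $j$, the median of $\hat\beta_j$ over the blocks exceeds $3C_3^{j+1}$ in absolute value;
\item[(T3)] $\hat\Gamma>5$;
\item[(T4)] $\hat Q>K\rho_n^2$.
\end{enumerate}
For $s\le1$ a simpler test suffices; see Appendix \ref{app:rough}.

\subsection{Size validity, power and optimality}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $s>0$ and $\alpha\in(0,1)$, and assume (C1)--(C3). There is a constant $C$ such that, for all large $n$,
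\[
C^{-1}\rho_n\le\mathcal R_n^*\le C\rho_n .
\]
For $s>1$, the lower bound holds even if the design is known to be uniform and the errors are known to be $N(0,\sigma^2)$.
\end{theorem}

\begin{proof}
The lower bounds are proved in Appendix \ref{app:lower}, and the upper bound for $s\le1$ in Appendix \ref{app:rough}. Let $s>1$. We use the following consequence of Hoeffding's inequality, which we call the \emph{majority bound}. If each of $B$ independent events has probability at least $3/4$, then more than half of them occur, except with probability $e^{-B/8}$. By Chebyshev's inequality and a union bound, all medians in (T2) are therefore within $2C_3^{j+1}$ of $\beta_j$, with probability tending to one.

Under $H_0$, by \eqref{null} and Lemmas \ref{lem:pilot} and \ref{lem:est}, the events (T1)--(T3) have vanishing probability. Also $Q\le C\|\omega\|_2^2\le C\rho_n^2$. So (T4) has probability at most $\alpha/4$ if $K$ is large.

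Now let $f$ be arbitrary, and suppose the pilot does not reject. If $\|\beta_j\|_\infty>5C_3^{j+1}$ for some $j$, then (T2) occurs with probability tending to one. Otherwise, if $\E\hat\Gamma>6$, then so does (T3). If $Q>2K\rho_n^2$, then (T4) has probability at least $1-\alpha/4$ for large $K$. In the remaining case, Lemmas \ref{lem:est} and \ref{lem:quad} give
\[
\Phi(f)\le\Phi(F)+\|f-F\|_2\le C\rho_n .
\]
Thus the two error probabilities sum to at most $\alpha/2+o(1)$ once $\rho>C\rho_n$.
\end{proof}

\subsubsection{Discussions}

We measure the distance to the whole cone, as in \cite{JN}. In \cite{SCK} it is measured to the intersection of the cone with the smoothness class. That distance is at least $\Phi$, so our lower bounds apply to it. Since $\hat g\in\cS_s$, the quadratic statistic with $F=\hat g$ gives for it the upper bound $Ct_n=C\rho_n\log^2n$ when $s>1$, and $C\rho_n$ when $s\le1$. The conjecture of \cite{SCK}, which ignores logarithms, therefore holds under either definition.

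Theorem \ref{thm:main} is a statement about information. The constants are very large, the test uses $s$ and $M$, and we give no efficient algorithm for the pilot. As in the minimax problem posed in \cite{SCK}, the null functions are assumed to lie in $\cS_s$, whereas the size of their own test needs no smoothness. The lower bound for $s\le1$ uses binary responses, which (C2) allows. It is not a claim about errors of known variance.

\appendix

\section{Sections of a convex function}\label{app:geo}

Let $g$ be convex on $\Omega$, and let $m_x$ be a supporting affine function of $g$ at $x$. Write $S=S_g$, and define the \emph{cap} $K(x,\tau):=\{y\in\Omega:g(y)-m_x(y)\le\tau\}$. Since $\Delta_v$ annihilates affine functions and $g-m_x\ge0$,
\begin{equation}\label{cap}
x+S(x,\tau)\subset K(x,\tau),\qquad\text{and}\qquad y\pm v\in K(x,\tau)\ \Longrightarrow\ v\in S(y,2\tau).
\end{equation}

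\subsection{Overlap and covering}

\begin{lemma}\label{lem:geo}
Fix $\tau>0$, write $S_x:=S(x,\tau)$, and let $\epsilon,\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $y\in x+(1-\epsilon)S_x$, then $(\epsilon/2)S_x\subset S_y\subset3S_x$.
\item[(ii)] For measurable $Z\subset\Omega$, $\ \int_\Omega|Z\cap(x+(1-\epsilon)S_x)|\,|S_x|^{-1}dx\le(6/\epsilon)^d|Z|$.
\item[(iii)] There are countably many points $x_k$ such that the sets $x_k+\frac12S_{x_k}$ cover $\Omega$ and $\sum_k|S_{x_k}|\le C$.
\item[(iv)] $K(x,\tau)\subset x+\eta^{-1}S_x$ for all $x$ outside a set of measure at most $C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $y+\epsilon S_x\subset x+S_x$, so \eqref{cap} gives $\epsilon S_x\subset S(y,2\tau)\subset2S_y$. Next let $v=y-x$ and $z\in S_y$. Since $x\pm z/2$ is the midpoint of $x-v$ and $y\pm z$, we get $\Delta_{z/2}g(x)\le\Delta_vg(x)+\tau/2\le3\tau/2$. Hence $z\in3S_x$.

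(ii) By (i), $y\in x+(1-\epsilon)S_x$ implies $|S_x|^{-1}\le3^d|S_y|^{-1}$ and $x\in y+(2/\epsilon)S_y$. Integrate first over $x$ and then over $y\in Z$.

(iii) Take a maximal family of disjoint sets $x_k+S_{x_k}/100$. They lie in $\Omega$, so the family is countable and $\sum_k|S_{x_k}|\le100^d$. For any $x$, the set $x+S_x/100$ meets one of them, at a point $y$ say. By (i), $S_x\subset4S_y\subset12S_{x_k}$. Hence $x-x_k\in\frac{13}{100}S_{x_k}$.

(iv) Let $K=K(x,\tau)$ have centroid $z$. Choose $k$ with $z\in x_k+\frac12S_k$, where $S_k:=S_{x_k}$. The centroid satisfies $z\pm(K-z)/(2d)\subset K$. By \eqref{cap} and (i), $K-z\subset4dS_z\subset12dS_k$, so $K\subset x_k+13dS_k$.

The affine function $m_x-m_{x_k}$ is at most $g-m_{x_k}\le\tau$ on $z+\frac12S_k$, and it is at least $-\tau$ at $z$. It is therefore bounded by $C\tau$ on $K$. So for some $C'=C'(d)\ge1$, both $K$ and $x_k+S_k$ lie in the convex set
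\[
K_k:=(x_k+13dS_k)\cap K(x_k,C'\tau).
\]
Put $\kappa:=52dC'\eta$. We may assume $\kappa<1$. If $x\in(1-\kappa)K_k+\kappa x_k$, then $x+\kappa S_k\subset K_k$, and \eqref{cap} gives $\kappa S_k\subset2C'S_x$. In that case $K-x\subset26dS_k\subset\eta^{-1}S_x$. All other $x$ lie in $\bigcup_kK_k\setminus((1-\kappa)K_k+\kappa x_k)$, which has measure at most $d\kappa\sum_k|K_k|\le C\eta$.
\end{proof}

\subsection{Volumes of sections}

\begin{lemma}\label{lem:vol}
Let $g$ be convex and Lipschitz, let $0<\tau\le1/8$, and put $\Omega':=[2\tau,1-2\tau]^d$. Then
\[
\int_{\Omega'}|S(x,\tau)|^{-2}dx\le C\tau^{-d},
\]
where $C$ depends on $d$ and the Lipschitz constant.
\end{lemma}

\begin{proof}
Let $\tilde g$ be the sum of $\operatorname{dist}(\cdot,\Omega')$ and a Lipschitz convex extension of $g$ to $\R^d$. For $x\in\Omega'$, the inequality $\tilde g(x+v)+\tilde g(x-v)-2\tilde g(x)\le\tau$ forces $x\pm v\in\Omega$, and hence $v\in S(x,\tau)$. The set of $\tau$-subgradients
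\[
\partial(x):=\{\xi:\tilde g(y)\ge\tilde g(x)+\xi\cdot(y-x)-\tau\text{ for all }y\}
\]
is closed, convex and contained in $\{|\xi|\le C\}$. For $x\in\Omega'$ it has interior points because of the distance term. Its support function is $v\mapsto\inf_{r>0}(\tilde g(x+rv)-\tilde g(x)+\tau)/r$ \cite[Section 23]{R}. By John's theorem, $\xi_x+D\subset\partial(x)\subset\xi_x+dD$ for a centered ellipsoid $D$. Let $D^\circ$ be its polar.

Let $\xi_0$ be a subgradient at $x$, let $v\in\tau D^\circ/(8d)$, and put $\varphi(r):=\tilde g(x+rv)-\tilde g(x)-r\xi_0\cdot v\ge0$. Since $(\xi-\xi_0)\cdot v\le\tau/4$ on $\partial(x)$, there is $r$ with $\varphi(r)+\tau\le r\tau/2$. Then $r\ge2$ and $\varphi(1)\le\varphi(r)/r\le\tau/2$. The same holds for $-v$. Thus $\tau D^\circ/(8d)\subset S(x,\tau)$, and $|S(x,\tau)|^{-1}\le C\tau^{-d}|D|$.

Let $X_\xi:=\{y:\xi\in\partial(y)\}$. Suppose $\xi\in\xi_x+D/2$ and $y\in X_\xi$. For $e\in D/2$, adding the inequalities that express $\xi+e\in\partial(x)$ and $\xi\in\partial(y)$ gives $e\cdot(y-x)\le2\tau$. So $x\in X_\xi\subset x+4\tau D^\circ$, and $|X_\xi|\le C|S(x,\tau)|$. Consequently
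\[
|S(x,\tau)|^{-2}\le C\tau^{-d}\int_{|\xi|\le C}\frac{\mathbf 1\{x\in X_\xi\}}{|X_\xi|}\,d\xi .
\]
Integrating over $x$ completes the proof.
\end{proof}

\section{Proofs regarding polynomial simplex statistics}\label{app:poly}

\subsection{Proof of Lemma \ref{lem:query}}\label{app:query}

For $F\in\cB$ we have $|z-\Delta_vg_0(x)|\le L^2\bar\omega$. If $\Delta_vg_0(x)>\vartheta+L^2\bar\omega$, then $z>\vartheta$, and we take the pair $(0,1)$. Otherwise $z\le\vartheta+2L^2\bar\omega$. If $i^8\ge L^2$, this gives $z\le2\vartheta$, and we take $(1,0)$.

In the remaining case put $\Upsilon:=2\vartheta+2L^2\bar\omega\le3\vartheta L^2/i^8$, and write $z=-\vartheta+\Upsilon\sin^2\phi$. Let $e(z)$ be a $\vartheta^{-1}$-Lipschitz map into the unit circle that equals $(1,0)$ for $z\le\vartheta$ and $(0,1)$ for $z\ge3\vartheta$. For $z\le3\vartheta$ we have $|dz/d\phi|\le4\sqrt{\Upsilon\vartheta}$. So $e$, as an even $\pi$-periodic function of $\phi$, has Lipschitz constant at most $7L/i^4$.

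Convolve it with the Jackson kernel of degree $k$ in $2\phi$. This kernel is an even probability density with first absolute moment $O(1/k)$. The result $(A_{\rm in},A_{\rm out})$ is a pair of polynomials of degree $k$ in $\sin^2\phi$. It takes values in the unit disc, and it is within $CL/(i^4k)$ of $e$. This error is at most $\epsilon_i/2$ for some $k\le CL/i^2$, which gives the three inequalities.

A polynomial of degree $k$ bounded by one on $[0,1]$ has coefficient norm at most $C^k$. Finally, $\sin^2\phi=(z+\vartheta)/\Upsilon$ is affine in $U$ with coefficient norm at most $2$.\qed

\subsection{The search finds the sections}

\begin{lemma}\label{lem:search}
Let $1\le i<I$ and $F\in\cB$. Suppose $|F-g|\le\tau_i/400+w$, where $w\ge0$ and $g$ is convex with $4\|g\|_\infty\le\tau_I$. There is a set of \emph{successful} branches of level $i$, determined by $x$ and the query points, with the following properties.
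\begin{enumerate}
\item[(i)] Their total weight is at most one, and each of them satisfies
\begin{equation}\label{inv}
S_g(x,\tau_i)\subset P_i\subset40d\,S_g(x,\tau_i).
\end{equation}
\item[(ii)] Their expected total weight given $x$ is at least $1/2$, for all $x$ outside a set of measure at most $C\|w\|_p^p/\tau_i^p+C(i^82^{-i})^{p+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S_k:=S_g(x,\tau_k)$. An answer to a query $v$ at level $j$ is \emph{wrong} if it is ``out'' while $\Delta_vg(x)\le\tau_j$, or ``in'' while $\Delta_vg(x)\ge10\tau_j$.

\underline{Step 1: without wrong answers, \eqref{inv} holds at every level.} It holds at level $I$, since $S_I$ is the interior of $P_I$. Assume it at level $j+1$, so that $S_j\subset P_{j+1}\subset80dS_j$. Then $D_j\subset10S_j$. Every point of $S_j/2$ differs from some query point by an element of $(2/N)P_{j+1}\subset S_j/4$. That query point lies in $S_j$ and is answered ``in''. So $S_j/2\subset D_j+S_j/4$, and comparing support functions gives $S_j/4\subset D_j$. Now use $4D_j\subset P_j\subset4dD_j$.

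\underline{Step 2: clean queries.} For $k\ge i$ let $Z_k:=\{w+k^8\omega>\tau_k/400\}$. By Markov's inequality,
\begin{equation}\label{Zk}
|Z_k|\le C\|w\|_p^p/\tau_k^p+C(k^82^{-k})^{p+1}.
\end{equation}
Consider a query $v$ at level $j\ge i$, and put $\Delta:=\Delta_vg(x)$. If $\Delta=\infty$, the answer ``out'' has weight one, and we call the query \emph{clean}. Otherwise let $k\ge j$ be least with $\Delta\le\tau_k$, and call the query clean if none of $x,x\pm v$ lies in $Z_k$.

For a clean query with $\Delta<\infty$, put $\mu:=\max\{\tau_j,\Delta\}>\tau_k/2$. At the three points, $|F-g|+j^8\omega\le\mu/100$. Hence $z=\Delta_vF(x)$ satisfies
\[
|z-\Delta|\le0.04\mu,\qquad 2\tau_j\le\vartheta\le2\tau_j+0.08\mu .
\]
It follows that $z\ge-\vartheta$, that $z\le\vartheta$ if $\Delta\le\tau_j$, and that $z\ge3\vartheta$ if $\Delta\ge10\tau_j$. By Lemma \ref{lem:query}, the two weights sum to at most one, and the answers that are not wrong have total weight at least $1-\epsilon_j$.

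Call a branch successful if all its queries are clean and none of its answers is wrong. Run the search at random, using the weights as probabilities. Stop it at the first query that is not clean, is answered wrongly, or receives no answer. The weight of a successful branch is the probability that the run follows it. Together with Step 1, this proves (i). The probability of stopping at a clean query is at most $\sum_jN^d\epsilon_j<1/5$.

\underline{Step 3: queries that are not clean.} Let $x\notin\bigcup_{k\ge i}Z_k$. A query $v$ at level $j$ that is not clean satisfies, for some $k\ge j$, both $v\in S_k$ and $\{x+v,x-v\}\cap Z_k\ne\emptyset$. Given that the run has produced $P=P_{j+1}$, the expected number of query points in a set $A$ is $N^d|A\cap P|/|P|$.

Put $r:=k-i+1$ and $\gamma_r:=(20dN^dr^3)^{-1}$. The shell $S_k\setminus(1-\gamma_r)S_k$ meets $P$ in measure at most
\[
|P\cap S_k|-|(1-\gamma_r)(P\cap S_k)|\le d\gamma_r|P|.
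\]
Also $|P|\ge|S_i|\ge2^{-dr}|S_k|$, and for each $k$ there are at most $r$ relevant levels $j$. So the probability of stopping at a query that is not clean is at most $\sum_rrN^dd\gamma_r+\Xi(x)\le1/10+\Xi(x)$, where
\[
\Xi(x):=\sum_{k\ge i}2rN^d2^{dr}\,\frac{|Z_k\cap(x+(1-\gamma_r)S_k)|}{|S_k|}.
\]
By Lemma \ref{lem:geo}(ii), $\int\Xi\le C\sum_kr^{1+3d}2^{dr}|Z_k|$. Insert \eqref{Zk}, and use $p>d$ and $k\le ir$. This shows that $\{\Xi>1/10\}\cup\bigcup_kZ_k$ has at most the measure stated in (ii). Outside this set, the run reaches level $i$ with probability at least $3/5$.
\end{proof}

\subsection{A repair lemma}

Given $F$ and a tolerance function $\theta\ge0$, call a tuple $y$ a \emph{witness} for $x$ if its gap is defined and
\[
G_yF(x)<-\theta(x)-\sum_j\lambda_j\theta(y_j).
\]

\begin{lemma}\label{lem:repair}
There is $b=b(d)$ with the following property. Let $g$ be convex, $\tau>0$ and $0<\eta\le1/10$. Let $F$ and $\theta,w\ge0$ be measurable, with $|F-g|\le\tau+w$ and $\theta\le\tau+w$. Let $\mathcal F$ be the set of $x$ whose witnesses in $(x+\eta^{-b}S_g(x,\tau))^{d+1}$ have measure at least $\eta^b|S_g(x,\tau)|^{d+1}$. Then there is a convex $g'$ with $\|g'-g\|_\infty\le C\eta^{-7}\tau$ and
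\[
\big\|(|F-g'|-\theta-2\eta\tau)_+\big\|_p^p\le C\|w\|_p^p+C\tau^p(\eta+|\mathcal F|).
\]
\end{lemma}

The factor in front of $\|w\|_p^p$ does not depend on $\eta$. This is what allows the lemma to be iterated.

\begin{proof}
By scaling, let $\tau=1$. Put
\[
H:=\eta^{-6},\qquad\gamma:=\eta^{15p+1},\qquad S_x:=S_g(x,H),\qquad N_x:=x+\eta^{-1}S_x .
\]
Define $F^+:=\max\{F+\theta,g-1\}$ and $F^-:=\min\{F-\theta,g+1\}$. Then $F^+\le g+2+2w$. Call $x$ \emph{good} if $x\notin\mathcal F$, if $K(x,H)\subset N_x$, and if
\begin{equation}\label{good}
\big|\{w\ge\eta^{-3}/8\}\cap(x+\tfrac12S_x)\big|\le\tfrac18(\eta^3/12)^d|S_x| .
\end{equation}
By Lemma \ref{lem:geo}(ii) and Markov's inequality, \eqref{good} fails on a set of measure at most $C\eta^{-3d}\eta^{3p}\|w\|_p^p$. With Lemma \ref{lem:geo}(iv), the points that are not good have measure at most $|\mathcal F|+C\eta+C\|w\|_p^p$. Let $\mathcal G$ be the set of good points with $F^-(x)\ge g(x)-1$. In Steps 1--3 we fix $x\in\mathcal G$.

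\underline{Step 1: an almost supporting plane.} We claim that some affine $\ell$ satisfies
\begin{equation}\label{depth}
\ell(x)=F^-(x),\qquad|\{y\in N_x\cap\Omega:\ell(y)>F^+(y)\}|\le\gamma|S_x| .
\end{equation}
Suppose not. As $\ell$ ranges over the affine functions with $\ell(x)=F^-(x)$, the sets in \eqref{depth} form a class of VC dimension at most $d+1$. Each has probability above $\gamma\eta^d$ under the uniform law on $N_x$. By the Vapnik--Chervonenkis inequality, $k:=\lceil C(\gamma\eta^d)^{-2}\rceil$ uniform points hit all of them with probability at least $1/2$.

On that event, the inequalities $F^-(x)+\xi\cdot(y_j-x)\le F^+(y_j)$, indexed by the sample points in $\Omega$, have no common solution $\xi$. By Helly's theorem and Farkas' lemma, at most $d+1$ of the points have a convex combination with $\sum\lambda_jy_j=x$ and $\sum\lambda_jF^+(y_j)<F^-(x)$. Almost surely these are exactly $d+1$ affinely independent points, so they form a witness.

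Hence witnesses make up a fraction at least $k^{-d-1}/2$ of $N_x^{d+1}$. Since $x+S_g(x,1)\subset N_x\subset x+\eta^{-7}S_g(x,1)$, we get $x\in\mathcal F$ if $b$ is large. This contradiction proves \eqref{depth}.

\underline{Step 2: the plane is not steep.} The function $\varphi:=\ell-g$ is concave, and $|\varphi(x)|\le1$. We claim that
\begin{equation}\label{phi}
\varphi\le\eta^{-3}\quad\text{on }x+\tfrac12S_x .
\end{equation}
Let $D$ be the part of $x+\frac12S_x$ where $\ell-m_x\ge\varphi(x)$. It has at least half the volume, and $\varphi\ge-2H$ on it. Suppose $\varphi(y)>\eta^{-3}$ for some $y\in x+\frac12S_x$, and let $\kappa:=\eta^3/6$. By concavity, $\varphi\ge\eta^{-3}/2$ on $(1-\kappa)y+\kappa D$. This subset of $x+\frac12S_x$ has measure at least $\frac12(\eta^3/12)^d|S_x|$. At each of its points, either $\ell>F^+$ or $w\ge\eta^{-3}/8$. Since $\gamma\le\frac18(\eta^3/12)^d$, this contradicts \eqref{good} and \eqref{depth}.

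By \eqref{phi}, the affine function $\ell-m_x$ is at most $2H$ on $x+\frac12S_x$. Therefore
\begin{equation}\label{slope}
|\ell-m_x|\le5H\ \text{ on }x+S_x,\qquad|\ell-m_x|\le5\eta^{-7}\ \text{ on }N_x .
\end{equation}

\underline{Step 3: localization.} Put $\ell_x:=(1-\eta)\ell+\eta m_x$. Let $y$ satisfy $g(y)-m_x(y)=H$. Then $y\in N_x$, so $x+\eta(y-x)/2\in x+\frac12S_x$. Concavity and \eqref{phi} give $\varphi(y)\le3\eta^{-4}$. Hence
\[
(\ell_x-g)(y)\le3\eta^{-4}-\eta H<-1 .
\]
The function $\ell_x-g$ is concave and at least $-1$ at $x$. So it is below $-1$ everywhere outside $K(x,H)$. Inside $K(x,H)$, wherever $\ell\le F^+$ we have $\ell_x\le F^++\eta$, because $m_x\le g\le F^++1$. With \eqref{depth} and \eqref{slope}, we obtain on all of $\Omega$
\begin{equation}\label{lx}
\{\ell_x>g-1\}\subset N_x,\qquad\ell_x\le g+5\eta^{-7},\qquad|\{\ell_x>F^++\eta\}|\le\gamma|S_x| .
\end{equation}
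Also $\ell_x(x)\ge F^-(x)-\eta$.

\underline{Step 4: gluing.} Let $g':=\max\{g-1,\ \sup_{x\in\mathcal G}\ell_x\}$. It is convex, and $g-1\le g'\le g+5\eta^{-7}$. We bound the measure of $Z:=\{g'>F^++2\eta\}$.

Take the points $x_k$ of Lemma \ref{lem:geo}(iii) at height $H$, and write $S_k:=S_{x_k}$. For $x\in\mathcal G\cap(x_k+\frac12S_k)$ we have $S_k/4\subset S_x\subset3S_k$, so $N_x\subset N_k:=x_k+4\eta^{-1}S_k$. The set $x+S_k/4$ lies in both $x+S_x$ and $x_k+S_k$. On it, $|\ell_x-m_{x_k}|\le6H$ by \eqref{cap} and \eqref{slope}. Hence $|\ell_x-m_{x_k}|\le C\eta^{-7}$ on $N_k$.

Affine functions form a space of dimension $p$. So we can select at most $C\eta^{-8p}$ of these $\ell_x$ such that each of the others is within $\eta$ of a selected one, uniformly on $N_k$. If $y\in Z$, then $\ell_x(y)>F^+(y)+2\eta$ for some $x\in\mathcal G$, and $y\in N_x\subset N_k$ for the corresponding $k$. Thus a selected function exceeds $F^++\eta$ at $y$. By \eqref{lx},
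\[
|Z|\le C\eta^{-8p}\gamma\sum_k|S_k|\le C\eta^{7p+1}.
\]
Since $g'-F^+\le6\eta^{-7}$, we get $\|(g'-F^+-2\eta)_+\|_p^p\le C\eta$. As $F^+\le F+\theta+w$, this bounds $g'-F$ from above as required.

At good points, $g'\ge F^--\eta\ge F-\theta-w-\eta$. At the other points, $F-g'\le2+w$. The bound on their measure completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:polyproof}

\underline{Part (a).} Every query has $\Delta_vF(x)\ge-\bar\omega\ge-\vartheta$. By Lemma \ref{lem:query}, the branches of each level have total weight at most one. When $\psi_a$ is not set to zero, $0\le G_yF(x)+\tilde\omega\le(2L^2+1)\tilde\omega$. The argument of $T_L$ then lies in $[-1,1]$, so $\psi_a^2\le1$.\medskip

\noindent\underline{Part (c).} Each level has at most $2^{N^dL^{1/4}}$ branches. The argument of $T_L$ is affine in $U$ with coefficient norm at most $3$. The claim follows from Lemma \ref{lem:query} and $\sum i^{-2}<\infty$.\medskip

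\noindent\underline{Part (d).} Label the points of $\cY_\zeta$ by their level, their position in the list of points drawn, and the preceding answers at levels below $L^{1/4}$. There are at most $e^{\sqrt L}$ labels, and we treat one at a time. The point $x$ is uniform. Any other point is $x\pm v$, where, given $x$ and the earlier draws, $v$ is uniform on a centered parallelepiped $P$ or on a translate of $P/N$ inside $P$.

If $\operatorname{diam}P\le\sqrt r$, the point can fall in the given ball only when $x$ is within $2\sqrt r$ of its center. If $\operatorname{diam}P>\sqrt r$, the projection of $v$ on the direction of a diameter has conditional density at most $dN/\sqrt r$. Both cases contribute at most $C\sqrt r$.\medskip

\noindent\underline{Part (b).} We use the inequality
\begin{equation}\label{tail}
\|(\kappa\omega-\lambda)_+\|_p^p\le(\kappa\delta)^{p+1}/\lambda\qquad(\kappa,\lambda>0).
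\end{equation}
Let $i_1$ be the largest power of two not exceeding $L^{1/5}$. For $i=i_1,i_1/2,\dots,16$ we construct convex functions $g^{(i)}$, and put
\[
w_i:=(|F-g^{(i)}|-\tau_i/400)_+,\qquad e_i:=\|w_i\|_p^p/\delta^p .
\]
Start with $g^{(i_1)}:=g_0$. By \eqref{tail}, $e_{i_1}\le400L^{2p+2}2^{-i_1}\le2^{-i_1/4}$ for large $L$. The step at level $i$ will change the function by at most $C\eta_i^{-7}\tau_i$. These changes sum to less than $2^{L-2}\delta$, so $4\|g^{(i)}\|_\infty\le\tau_I$ throughout.

Given $g=g^{(i)}$ with $i\ge32$, apply Lemma \ref{lem:repair} with
\[
\tau=\tau_i,\qquad\eta=\eta_i,\qquad\theta=i^8\omega,\qquad w=w_i+(\theta-\tau_i)_+,
\]
and let $g^{(i/2)}:=g'$. We need to bound $|\mathcal F|$.

A witness satisfies $G_yF(x)<-i^8\tilde\omega$, and hence $G_yg_0(x)\le L^2\tilde\omega$. Recall that $T_L(1+z)\ge\frac12(1+\sqrt{2z})^L$ for $z\ge0$, and that $(1+r/L)^L\ge2^r$ for $0\le r\le L$. So at a witness,
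\[
\psi_a\ge2^{\sqrt{i^8-1}-1}\ge2^{i^2}.
\]
Apply Lemma \ref{lem:search} with $g$ and $w_i$. Let $\Lambda_\zeta\le1$ be the total weight of the successful branches of level $i$ whose simplex is a witness. Since $2^{2i^2}\le e^{\sqrt L}$, we have $\min\{\Gamma_\zeta(F),e^{\sqrt L}\}\ge2^{2i^2-i}\Lambda_\zeta$. Thus $\E_\zeta\Lambda_\zeta\le13\cdot2^{i-2i^2}$.

If $x\in\mathcal F$ and \eqref{inv} holds, the simplex is a witness with probability at least $\eta_i^b(40d\eta_i^{-b})^{-d(d+1)}\ge2^{-Ci}$. By Lemma \ref{lem:search}(ii),
\[
|\mathcal F|\le C2^{Ci-2i^2}+C2^{-pi}e_i+C(i^82^{-i})^{p+1}.
\]
With \eqref{tail}, Lemma \ref{lem:repair} now gives
\[
\big\|(|F-g^{(i/2)}|-\theta-2\eta_i\tau_i)_+\big\|_p^p\le C\delta^p(e_i+2^{-i/4}).
\]
Further, $2\eta_i\tau_i\le\delta\le\tau_{i/2}/800$, and $\|(\theta-\tau_{i/2}/800)_+\|_p^p\le C\delta^p2^{-i/4}$ by \eqref{tail}. We conclude that
\[
e_{i/2}\le C(e_i+2^{-i/4}).
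\]
Iterating, $e_{16}\le\sum_{r\ge4}C^r2^{-2^r/4}$, which is finite and depends only on $d$. Hence $\|F-g^{(16)}\|_p\le\tau_{16}+e_{16}^{1/p}\delta\le C\delta$.\qed

\section{Proofs for the concavity test}

\subsection{Proof of Lemma \ref{lem:pilot}}\label{app:pilot}

\underline{Step 1: the estimator.} For an ellipsoid $E\subset\Omega$ let $r(E):=(\log n/(n|E|))^{1/2}$. An ellipsoid in $\Omega$ of volume at least $1/n$ has all semi-axes at least $1/(Cn)$. Halving it and rounding its parameters therefore gives a member of a fixed family of $n^{C(d)}$ ellipsoids. This member lies inside the original and has at least $4^{-d}$ of its volume. Let $\mathcal E$ consist of the members in $\Omega$ of volume at least $CB/n$, with $C$ large.

Call $g$ \emph{compatible} if, for each $E\in\mathcal E$, more than half of the blocks have a design point in $E$ and an average of $Y-g(V)$ over $E$ smaller than $Cr(E)$ in absolute value. By Chebyshev's inequality given the design, and by the majority bound, $f$ is compatible with probability tending to one. We work on this event.

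Let $\hat g$ be the first compatible element of a fixed sequence that is uniformly dense in the convex members of $\cS_s$. Reject if there is none. Compatibility is an open condition, so there is no rejection under $H_0$.

For each $E\in\mathcal E$, some block works for both $f$ and $\hat g$. Thus an average of values of $u$ on $E$ is at most $2Cr(E)$ in absolute value. Since $u$ is continuous and bounded,
\begin{equation}\label{P}
\inf_E|u|\le Cr(E)\qquad\text{for every ellipsoid }E\subset\Omega .
\end{equation}

Let $h_s:=(\log n/n)^{1/(2s+d)}$. On a cube in $\Omega$ of side $h_s$, the function $u$ is within $Ch_s^s$ of its Taylor polynomial, and the gradients are within $Ch_s^{s-1}$. By \eqref{P}, each ball of radius $\kappa h_s$ in the cube contains a point where the polynomial is at most $C_\kappa h_s^s$ in absolute value. For a small constant $\kappa$, Markov's inequality for polynomials then gives
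\[
\|u\|_\infty\le Ch_s^s,\qquad\|\nabla u\|_\infty\le Ch_s^{s-1}.
\]
This proves (i).

If $s\ge2$, then $h_s=h$. Take $t(\cdot)\equiv t_n$. For $j<J$, let $W_j$ be the intersection of $\Omega$ with the ball of radius $2^{-j}h$ about the center of $R$. All claims follow; the bound on $|W_J|=|R|$ holds because $|R|\ge h^dL^{-C}$ and $2^J\ge L^2$. Assume from now on that $1<s<2$, so that $t_n=h^2$.

\underline{Step 2: the local accuracy.} Let $S(x,\tau)$ denote the sections of $\hat g+|\cdot|^2$. They lie in the ball of radius $\sqrt\tau$ and in $S_{\hat g}(x,\tau)$. Call $(x',\tau)$ \emph{admissible} if $n\tau^2|S(x',\tau)|\ge\log n$. Let $t(x)$ be the least $\tau\in\{t_n,2t_n,4t_n,\dots\}$ such that either $\tau>1/8$, or $(x',\tau)$ is admissible for some $x'$ with $\|x'-x\|_\infty<2\tau$.

Let $\tau=kt_n\le1/8$ be one of these values. If $t(x)>\tau$, consider the point $x'\in[2\tau,1-2\tau]^d$ with coordinates $2\tau+(1-4\tau)x_j$. The pair $(x',\tau)$ is not admissible, so $|S(x',\tau)|<h^dk^{-2}$. By Lemma \ref{lem:vol},
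\[
|\{t>kt_n\}|\le C\tau^{-d}h^{2d}k^{-4}=Ck^{-d-4}.
\]
Hence $\|t\|_{d+3}\le Ct_n$.

\underline{Step 3: the residual under $H_0$.} Let $(x',\tau)$ be admissible. Let $E\subset S(x',\tau)$ be a centered ellipsoid with $|E|\ge|S(x',\tau)|/C$, and let $m$ support $\hat g$ at $x'$. Use coordinates in which $x'+E$ is the unit ball. There $0\le\hat g-m\le\tau$.

By \eqref{P}, every ball of a small fixed radius inside the unit ball contains a point where $|f-m|\le C\tau$. The convex hull of these points contains the ball of radius $3/4$. If $f$ is convex, then $f-m\le C\tau$ on that ball. Reflecting through such a point within $1/8$ of the origin shows that $f-m\ge-C\tau$ on the ball of radius $1/2$. Bounded convex functions are Lipschitz on smaller balls. Applying this to $f-m$ and $\hat g-m$ gives
\begin{equation}\label{lip}
|u(x')|\le C\tau,\qquad|u(x'+v)-u(x')|\le Cr\tau\quad\text{for }v\in rE,\ 0<r\le1/4 .
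\end{equation}
Since $u$ is $C$-Lipschitz on $\Omega$, it follows that $|u|\le Ct(\cdot)$.

\underline{Step 4: the windows.} For an active cell $R$, take an admissible $(x',t_R)$ with $x'$ within distance $Ct_R$ of $R$, and take $E$ as in Step 3. Put $W_j:=x'+2^{-j-2}E$ for $j<J$. The ellipsoid $E$ lies in the ball of radius $hL^{d+2}$ and has volume at least $h^dL^{-4d-8}/C$. So it contains the ball of radius $hL^{-(d+2)(d+3)}/C$. By the choice of the cells, and since $t_R\le L^{2d+4}h^2$, we get $R\subset x'+2^{-J-2}E$ for large $n$.

The volume bounds follow from admissibility for $j<J$, and as in Step 1 for $j=J$. The remaining claims in (ii) follow from \eqref{lip}.\qed

\subsection{Proof of Lemma \ref{lem:est}}\label{app:est}

Under the hypothesis, $(\E\hat\beta_j^2)^{1/2}\le C_4^{j+1}$ with $C_4:=6C_3$. Estimating $\Gamma_\zeta$ directly could cost a factor $C_4^{CJL}$ in the standard deviation, which is too much. We first discard the monomials that use the small windows too often.

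\underline{Step 1: truncation.} Write $\Gamma_\zeta=\sum_\nu\pi_\nu^2$ as in Theorem \ref{thm:poly}(c). In $\pi_\nu$, substitute $\sum_jz^j\beta_j(y)$ for $U(y)$. Keep the terms of degree at most $D$ in $z$, and set $z=1$. Call the result $\tilde\pi_\nu$.

Call $y$ \emph{regular} if $|\beta_j(y)|\le2^{-j-1}$ for all $j$. Then $|\sum_jz^j\beta_j(y)|\le2$ for complex $z$ with $|z|=3/2$. If all points of $\cY_\zeta$ are regular, Cauchy's estimate bounds the coefficient of $z^k$ by $e^{2C_1L}(2/3)^k$. With $D:=\lceil CL\rceil$ and $C$ large, we then have
\begin{equation}\label{trunc}
|\tilde\pi_\nu-\pi_\nu|\le e^{-L}.
\end{equation}
Define
\[
\tilde\Gamma_\zeta:=\sum_\nu\tilde\pi_\nu^2+e^{\sqrt L}\sum_{y\in\cY_\zeta}\sum_{j=0}^J\big(2^{j+1}\beta_j(y)\big)^{2\lceil2\sqrt L\rceil}.
\]
This is a polynomial in the $\beta_j(y)$. Its degree is at most $B$ if $c$ is small. In each monomial, replace the $k$th factor by its estimator from the $k$th block. This gives an unbiased estimator $\hat\Gamma_\zeta$ of $\tilde\Gamma_\zeta$. Put $\hat\Gamma:=\E_\zeta\hat\Gamma_\zeta$.

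\underline{Step 2: the mean.} Under \eqref{null}, every point is regular and $F\in\cB$. The second term of $\tilde\Gamma_\zeta$ is at most $e^{2\sqrt L}(J+1)4^{-2\sqrt L}\le1$. By \eqref{trunc} and Theorem \ref{thm:poly}(a), the first term is at most $3$. So $\E\hat\Gamma\le4$.

Now suppose $\E\hat\Gamma\le6$. Let $F^\circ$ equal $F$ at regular points and $\hat g$ elsewhere, so that $F^\circ\in\cB$. If $\cY_\zeta$ contains a point that is not regular, then $\tilde\Gamma_\zeta\ge e^{\sqrt L}$. Otherwise \eqref{trunc} applies. In both cases,
\[
\min\{\Gamma_\zeta(F^\circ),e^{\sqrt L}\}\le2\tilde\Gamma_\zeta+1 .
\]
Since $p\ge2$, Theorem \ref{thm:poly}(b) gives $\Phi(F^\circ)\le C\delta\le C\rho_n$.

Because $x\in\cY_\zeta$ is uniform, the points that are not regular have measure at most $6e^{-\sqrt L}$. At those points, $|F-F^\circ|\le C_2t_R\sum_j|\beta_j|\le L^Ct_n$. Hence $\|F-F^\circ\|_2=o(\rho_n)$, and $\Phi(F)\le C\rho_n$.

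\underline{Step 3: the variance.} Let $\|\cdot\|_*$ be the coefficient norm in which each factor $\beta_j(y)$ has weight $C_4^{j+1}$. A monomial kept in $\tilde\pi_\nu$ has indices with $\sum j\le D$. Its weight is therefore at most $(2C_4)^D\prod(C_42^{-j})$. Summing over the monomials,
\[
\|\tilde\pi_\nu\|_*\le(2C_4)^De^{C_1L}(2C_4)^{C_1L}.
\]
The second term of $\tilde\Gamma_\zeta$ has norm at most $e^{CJ\sqrt L}$. By independence of the blocks and Minkowski's inequality,
\[
(\E\hat\Gamma_\zeta^2)^{1/2}\le\|\tilde\Gamma_\zeta\|_*\le e^{CL},
\]
where $C$ does not depend on $c$.

The estimator $\hat\Gamma_\zeta$ uses only windows within distance $\sqrt h$ of $\cY_\zeta$. So $\hat\Gamma_\zeta$ and $\hat\Gamma_{\zeta'}$ are independent unless $\cY_\zeta$ and $\cY_{\zeta'}$ come within $2\sqrt h$ of each other. For independent seeds, Theorem \ref{thm:poly}(d) bounds the probability of this by $Ce^{2\sqrt L}h^{1/4}$. Therefore
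\[
\Var\hat\Gamma=\E_{\zeta,\zeta'}\operatorname{Cov}(\hat\Gamma_\zeta,\hat\Gamma_{\zeta'})\le e^{CL}h^{1/4}\le n^{Cc}h^{1/4},
\]
which tends to zero if $c$ is small.\qed

\subsection{Proof of Lemma \ref{lem:quad}}\label{app:quad}

Divide the cells into dyadic cubes $q$ of side $h_*\asymp h^2L^8$. Since $nh^dt_n^2=\log n$, we have $h_*^{-d}/n^2\le C\rho_n^4$. By Lemma \ref{lem:pilot}(i), the oscillation of $u$ on each $q$ is at most $C\rho_n$. The same holds for $f-F$, which differs from $u$ by a constant on $q$. Put
\[
a_q:=|q|^{-1/2}\int_q(f-F)\,p_V,\qquad Q:=\sum_qa_q^2 .
\]
The two bounds on $Q$ follow from (C1) and the bound on the oscillation.

Compute $\hat u_R$ from one subsample for the active cells, and put $\hat u_R:=0$ for the others. From another subsample compute, for $q\subset R$,
\[
\hat a_q:=\frac{12}{n|q|^{1/2}}\sum_{V_i\in q}\big(Y_i-\hat g(V_i)-\hat u_R\big).
\]
Then $\E\hat a=a$. Given the $\hat u_R$, the coordinates are independent, with variances at most $C(1+\hat u_R^2)/n$. The covariance matrix of the conditional mean is block diagonal over the cells. Its block for $R$ has norm at most $C|R|\Var\hat u_R\le C/n$. So the covariance matrix $\Sigma$ of $\hat a$ has norm at most $C/n$.

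Let $\hat a'$ be an independent copy from the last two subsamples, and put $\hat Q:=\langle\hat a,\hat a'\rangle$. Then $\E\hat Q=Q$, and
\[
\Var\hat Q=2a^\top\Sigma a+\operatorname{tr}\Sigma^2\le CQ/n+Ch_*^{-d}/n^2\le C(Q\rho_n^2+\rho_n^4).\qquad\qed
\]

\subsection{The upper bound for $s\le1$}\label{app:rough}

Let $\epsilon:=n^{-2/(4+d)}$. Then $\epsilon\le\rho_n$. Uniformly bounded convex functions on a cube have $L_2$ metric entropy $O(\epsilon^{-d/2})$ at radius $\epsilon$ \cite{GS}. So the convex members of $\cS_s$ contain an $\epsilon$-net $\mathcal N$ of at most $e^{Cn\epsilon^2}$ elements.

For $g,g'\in\mathcal N$, the variable $(Y-g(V))^2-(Y-g'(V))^2$ has mean
\[
D(g,g'):=\int(f-g)^2p_V-\int(f-g')^2p_V
\]
and variance at most $C\|g-g'\|_2^2$. Split the first subsample into $\lceil Cn\epsilon^2\rceil$ blocks of nearly equal size, and let $\hat D$ be the median of the block means. By the majority bound, with probability tending to one, $|\hat D-D|\le C\epsilon\|g-g'\|_2$ for all pairs.

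Choose $\hat g\in\mathcal N$ such that $\hat D(\hat g,g')\le C'\epsilon\|\hat g-g'\|_2+C'\epsilon^2$ for all $g'\in\mathcal N$, and reject if there is none. Under $H_0$, the element $g^*$ nearest to $f$ qualifies if $C'$ is large. Taking $g'=g^*$ then gives $\|f-\hat g\|_2^2\le C\epsilon^2+C\epsilon\|f-\hat g\|_2$, so $\|f-\hat g\|_2\le C\rho_n$.

The proof of Lemma \ref{lem:quad} applies with no active cells, $F=\hat g$ and $h_*\asymp n^{-2/(4s+d)}$. Indeed $h_*^s\asymp\rho_n$ and $h_*^{-d}/n^2\asymp\rho_n^4$. Since $\|f-\hat g\|_2\ge\Phi(f)$, the rule (T4) separates the hypotheses at distance $C\rho_n$.\qed

\subsection{The lower bounds}\label{app:lower}

Take the uniform design. Divide $\Omega$ into cubes of side $h$ with centers $z_1,z_2,\dots$, where $1/h$ is an integer whose order is specified below.\medskip

\noindent\underline{The case $s>1$.} A small ball of smoothness $2$ lies in $\cS_s$ when $s<2$, so we may assume $s\ge2$. Take $h\asymp(\log n/n)^{1/(2s+d)}$. Let $\chi$ be smooth, convex and nondecreasing, constant on $[0,1/100]$, and equal to the identity on $[1/10,\infty)$. Then $\phi(z):=\chi(|z|^2/2)-|z|^2/2$ is supported in $\{|z|<1/2\}$. For $\theta_j\in[0,2]$ define
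\[
f_\theta(x):=\kappa h^s\Big(\frac{|x|^2}{2h^2}+\sum_j\theta_j\,\phi\Big(\frac{x-z_j}h\Big)\Big).
\]
This lies in $\cS_s$ for a small constant $\kappa$. On the $j$th cube, with $z=(x-z_j)/h$, it equals
\[
\kappa h^s\big[(1-\theta_j)|z|^2/2+\theta_j\chi(|z|^2/2)\big]
\]
plus an affine function. So $f_\theta$ is convex if all $\theta_j\in[0,1]$. If $\theta_j=1+k^{-2}$, it equals $-\kappa h^sk^{-2}|z|^2/2$ plus an affine function on $\{|z|\le1/10\}$. If this happens for a fixed fraction of the cubes, then $\Phi(f_\theta)\ge h^sk^{-2}/C$.

Consider polynomials of degree at most $k$, with the supremum norm on $[0,1]$. Evaluation at $1+k^{-2}$ has norm $T_k(1+2k^{-2})\le e^2$. By the Hahn--Banach theorem, it is represented by a signed measure $\mu$ on $[0,1]$ of total variation at most $e^2$. Let $\nu_0$ be $\mu_+$, and let $\nu_1$ be $\mu_-$ plus a unit mass at $1+k^{-2}$, both normalized to probability measures. They have the same moments up to order $k$, and $\nu_1$ gives mass at least $e^{-2}$ to $1+k^{-2}$. Draw the $\theta_j$ independently from $\nu_0$ or from $\nu_1$.

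Let the errors be $N(0,\sigma^2)$, and condition on the design. With probability tending to one, every cube holds at most $2nh^d$ points. The observations in a cube then reduce by sufficiency to one $N(a\theta_j,1)$ variable, with $a^2\le Cnh^{2s+d}\le C\log n$. Expand the two mixture densities in Hermite polynomials relative to $N(0,1)$. The terms up to order $k$ cancel, so the $L_1$ distance is at most
\[
\Big(\sum_{l>k}\frac{(2a)^{2l}}{l!}\Big)^{1/2}\le n^{-2}\qquad\text{for }k=\lceil C\log n\rceil .
\]
There are at most $n$ cubes, so the total variation distance between the two mixtures of the whole sample tends to zero. The first prior is supported on $H_0$. Under the second, $\Phi(f_\theta)\ge\rho_n/C$ with probability tending to one. Hence the error probabilities of any test at this separation sum to at least $1-o(1)$.\medskip

\noindent\underline{The case $s\le1$.} Take $h\asymp n^{-2/(4s+d)}$ and
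\[
f_\theta(x):=\kappa h^s\sum_j\theta_j\,\phi\Big(\frac{x-z_j}h\Big),
\]
with independent uniform signs $\theta_j$. Then $f_\theta\in\cS_s$ for small $\kappa$. Since $\phi$ is nonzero and compactly supported, neither $\phi$ nor $-\phi$ is convex on the unit cube centered at $0$. So $\Phi(f_\theta)\ge\kappa h^s/C$.

Let $Y\in\{-\sigma,\sigma\}$ have conditional mean $f_\theta(V)$, so that (C2) holds. Compare the mixture over $\theta$ with the null $f=0$. For independent $\theta,\theta'$, the second moment of the likelihood ratio is
\[
\E\Big(1+\sigma^{-2}\!\int f_\theta f_{\theta'}\Big)^n\le\big(\cosh(C\kappa^2nh^{2s+d})\big)^{h^{-d}}\le\exp(C\kappa^4n^2h^{4s+d})\le e^{C\kappa^4}.
\]
For small $\kappa$, the total variation distance is therefore less than $1-\alpha$. Since $h^s\asymp\rho_n$, this completes the proof of Theorem \ref{thm:main}.\qed

\end{document}
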